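# Well-posedness, moments and efficient fixed-step estimation for nonlinear SDEs with Pearson-type noise on compact convex state spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

The moments of a multivariate Pearson diffusion solve a finite linear system. A nonlinear drift turns this system into an infinite hierarchy, and the theory of splitting estimators then requires a vanishing sampling step. We remove this restriction on compact convex state spaces. For any quadratic diffusion matrix and any $C^9$ drift that admit solutions in such a state space, we prove uniqueness in law. The noise may be degenerate, the boundary may be attained, and the boundary need not be smooth or polyhedral. If the drift is analytic, conditional moments are analytic up to the boundary at all times. If it is polynomial, the moment equations up to order $n$ determine each fixed moment with an error exponentially small in $n$ on any finite horizon, and a fixed number of matrix exponentials achieves exponential accuracy. For polynomial drift and stationary ergodic data, this yields asymptotically normal estimators at every fixed step at which the model is identifiable, globally and to first order. A one-step correction attains the Fisher information of the exact likelihood whenever that information is finite. We verify ergodicity and identifiability, at every step, for the multi-locus Wright–Fisher diffusion with selection and positive, parent-dependent mutation rates.

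## 1 Introduction

Allele frequencies, proportions and correlation matrices take values in compact convex sets. A diffusion model for such quantities needs noise that degenerates at the boundary, and the standard choices have a diffusion matrix that is quadratic in the state. Interactions, such as selection between alleles, make the drift nonlinear. The sampling step is usually set by the experiment and need not be small.

With a linear drift, these models are the Pearson diffusions of Forman and Sørensen (2008), or in several dimensions the polynomial diffusions of Filipović and Larsson (2016). Their generator does not raise the degree of a polynomial, so conditional moments are matrix exponentials. On a compact state space this proves uniqueness in law. It also provides estimating functions that are unbiased at every step (Kessler and Sørensen, 1999).

Pilipović, Samson and Ditlevsen (2026) introduced the larger class with the same noise and a nonlinear drift, and estimated it by Strang splitting into a Pearson diffusion and an ordinary differential equation. Their central limit theorem, for $N$ observations at step $h$, requires $Nh^2\to0$. Their monotonicity assumption forces the diffusion coefficient to be Lipschitz on a compact state space, which excludes their Wright–Fisher example. Yet their simulations show the main advantage of splitting at coarse steps. Subsequent work treats Hölder noise (Fang et al., 2026) and the choice of splitting for additive noise (Jensen et al., 2026), again through small-step analysis.

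This paper asks how much of the exact theory of Pearson diffusions survives a nonlinear drift.

Well-posedness is known for particular geometries. Ethier (1976) treated the Wright–Fisher noise on the simplex by separating a polynomial diffusion from a flow. Bass and Perkins (2003) and Epstein and Mazzeo (2013) treated orthants and manifolds with corners, with noise that is elliptic in the interior and degenerates in a prescribed way. These results need less smoothness than ours where they apply, but they do not cover general convex sets or general degenerate noise. Guasoni and Mayerhofer (2026) study strong solutions on the simplex.

Exact computation at a fixed step has also relied on special structure. Examples are finite moment closures (Feng et al., 2026), Hermite expansions for scalar diffusions (Aït-Sahalia, 2002), genealogical duality (Favero et al., 2021), and exact simulation under parent-independent mutation (García-Pareja et al., 2021).

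Our approach rests on an observation about polynomials. On a convex body, differentiation can multiply the size of a polynomial of degree $n$ by $n^2$, which is too much for a perturbation series to converge. Modulo polynomials of slightly lower degree, the factor is only of order $n$. A Pearson semigroup is a contraction in exactly these quotient norms. Hence the series converges for a short time, and the maximum principle extends the resulting estimate to all times.

The polynomial inequality is in the spirit of Newman (1976). The series estimate follows Ovsyannikov (1965), and the passage from analytic to smooth coefficients follows an idea of Moser (1966). The regularized weighting of infinitely many moment conditions is due to Carrasco and Florens (2000); see also Carrasco et al. (2007).

For compact convex state spaces on which solutions exist, our contributions are as follows.

1. We prove uniqueness in law for every Pearson-type noise and every $C^9$ drift. Smooth drifts preserve smoothness of test functions, and analytic drifts preserve analyticity (Theorem 3.1).
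2. For polynomial drift, we show that every bounded moment closure converges exponentially on finite horizons, and we give an explicit scheme with exponential accuracy (Theorems 3.2 and 3.3).
3. For polynomial drift, we construct fixed-step estimators that are asymptotically normal under stationarity, ergodicity and identifiability, and efficient when the Fisher information is finite (Theorem 3.4).
4. We show that the Wright–Fisher diffusion with positive mutation rates is identifiable at every step (Theorem 4.1).

Section 2 gives the setup and Section 3 the main results. Section 4 applies them to the Wright–Fisher diffusion. Section 5 proves Theorems 3.1–3.3 and Section 6 concludes. The statistical proofs are in the Supplementary Material.

***Notation.*** We write $\|f\|$ for the supremum norm on the state space $\mathcal X$. The polynomials of degree at most $n$ form $\mathcal P_n$, and $\mathcal P_{-1}=\{0\}$. For $f\in C(\mathcal X)$ and $\rho>0$, set
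$$
E_n(f)=\min_{p\in\mathcal P_{n-1}}\|f-p\|,\qquad |f|_\rho=\sum_{n\ge0}e^{\rho n}E_n(f),\qquad \mathcal A_\rho=\{f:|f|_\rho<\infty\}.
$$
In particular, $E_0(f)=\|f\|$. A star denotes an adjoint. Constants $C,c>0$ may change from line to line.

## 2 Problem setup

We consider
$$
dX_t=\mathbf F(X_t)\,dt+\Sigma(X_t)\,dW_t,\qquad X_t\in\mathcal X\subset\mathbb R^d, \tag{1}
$$
with continuous coefficients and generator
$$
\mathbb Lf=\mathbf F\cdot\nabla f+\tfrac12\operatorname{Tr}(\Sigma\Sigma^\top\nabla^2f).
$$
We say that $\mathbb L$ satisfies the *maximum principle* if $\mathbb Lp(x)\le0$ whenever a polynomial $p$ attains its maximum over $\mathcal X$ at $x$. This is equivalent to the existence of an $\mathcal X$-valued weak solution from every starting point (Filipović and Larsson, 2016, Lemma 2.3; Ethier and Kurtz, 1986, Theorem 4.5.4).

### 2.1 Examples

**Multivariate Wright–Fisher diffusion.** Let $x^{(li)}$ be the frequency of allele $i\le M_l$ at locus $l\le L$. The diffusion matrix has one block $\operatorname{diag}(x^{(l)})-x^{(l)}x^{(l)\top}$ per locus, and
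$$
F^{(li)}(x)=\sum_{j\ne i}\big(u^{(l)}_{ji}x^{(lj)}-u^{(l)}_{ij}x^{(li)}\big)+[\Sigma\Sigma^\top\nabla V(x)]^{(li)}. \tag{2}
$$
Here $u^{(l)}_{ij}\ge0$ are mutation rates and $V$ is a quadratic selection potential. After one allele per locus is dropped, $\mathcal X$ is a full-dimensional product of simplices. The noise is tangent to each face and the drift points weakly inward, so the maximum principle holds.

**A bounded nonlinear oscillator.** On the unit disc, with $\eta\ge0$ and any polynomial $g$, take
$$
dY_t=Z_t\,dt,\qquad dZ_t=\big(-Y_t-\eta Z_t+(1-Y_t^2-Z_t^2)g(Y_t)\big)dt+\sqrt{1-Y_t^2-Z_t^2}\,dW_t.
$$
This model has a curved boundary and is nowhere elliptic.

**Matrix-valued models.** The diffusions on correlation matrices of Ahdida and Alfonsi (2013) have Pearson-type noise on a convex set with conical singularities. Any weakly inward-pointing drift may be added to them.

### 2.2 Assumptions

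The first three assumptions concern the model.

- **(A1)** $\mathcal X$ is compact, and there is a closed ball of centre $b$ and radius $r>0$ such that every segment from a point of $\mathcal X$ to a point of the ball lies in $\mathcal X$.
- **(A2)** The entries of $\Sigma\Sigma^\top$ belong to $\mathcal P_2$.
- **(A3)** From every $x\in\mathcal X$, equation (1) has at least one $\mathcal X$-valued weak solution.

Every compact convex set satisfies (A1) in its affine hull.

For estimation, both coefficients may depend on $\theta\in\overline\Theta$, where $\Theta$ is an open, bounded and convex subset of a Euclidean space. We observe $X_0,X_h,\dots,X_{Nh}$ with $h>0$ fixed, under a true value $\theta_0\in\Theta$. Write $P_t^\theta$ for the transition semigroup provided by Theorem 3.1. Lemma S1 shows that its moments are smooth in $\theta$.

- **(A4)** Assumptions (A1)–(A3) hold for every $\theta\in\overline\Theta$ with the same $\mathcal X$. The drift is a polynomial in $x$ of degree at most $q+1$. The coefficients of $\mathbf F$ and $\Sigma\Sigma^\top$ are $C^\infty$ in $\theta$ near $\overline\Theta$. The observed chain is stationary and ergodic, with marginal law $\nu_0$.
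- **(A5)** If $P^\theta_hp=P^{\theta_0}_hp$ $\nu_0$-a.e. for every polynomial $p$, then $\theta=\theta_0$. If $v\cdot\nabla_\theta P^{\theta_0}_hp=0$ $\nu_0$-a.e. for every polynomial $p$, then $v=0$.
- **(A6)** There is a function $\psi$ such that $\mathcal I=\mathbb E[\psi\psi^\top(X_0,X_h)]$ is finite and, for every polynomial $p$,
$$
\nabla_\theta P_h^{\theta_0}p(X_0)=\mathbb E[p(X_h)\psi(X_0,X_h)\mid X_0].
$$

Assumption (A6) is used only for efficiency. It holds if the transition kernel is differentiable in quadratic mean. In that case $\psi$ is the score of the exact transition density and $\mathcal I$ is the Fisher information.

## 3 Main results

### 3.1 Well-posedness and moments

Smoothness and analyticity on $\mathcal X$ mean that the function extends with that property to a neighbourhood of $\mathcal X$.

**Theorem 3.1 (Well-posedness and regularity).** *Assume (A1)–(A3).*

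1. *If $\mathbf F$ is $C^9$, the $\mathcal X$-valued solution of (1) is unique in law and defines a Feller semigroup $P_t$.*
2. *If $\mathbf F$ is $C^\infty$, then $P_t$ maps $C^\infty(\mathcal X)$ into itself.*
3. *If $\mathbf F$ is analytic, there are $\rho_0,\gamma>0$ such that, for all $0<\rho\le\rho_0$ and $T<\infty$,*
$$
|P_tf|_{\rho e^{-\gamma t}}\le C_{\rho,T}|f|_\rho,\qquad 0\le t\le T. \tag{3}
$$
*In particular, $P_t$ maps analytic functions to analytic functions.*

**Remark 1.** The domain of analyticity can indeed shrink exponentially. The noiseless logistic flow $xe^t/(1-x+xe^t)$ on $[0,1]$ has a pole at $-1/(e^t-1)$.

**Remark 2.** Part 3 fails for general polynomial noise. For $dX_t=X_t(1-X_t)\,dW_t$, Girsanov's theorem gives
$$
\mathbb E_x[X_t(1-X_t)]=x(1-x)\,\mathbb E\frac{Z}{1+x(Z-1)},\qquad Z=e^{W_t-t/2}.
$$
For $t>0$ the Taylor series at $x=0$ diverges, because $Z$ is lognormal.

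Now let $\mathbf F$ be a polynomial of degree at most $q+1$, so that $\mathbb L\mathcal P_n\subset\mathcal P_{n+q}$. A *closure of order $n$* started at $x$ is a measurable family of linear functionals $\ell_t$ on $\mathcal P_{n+q}$ satisfying
$$
\ell_t(p)=p(x)+\int_0^t\ell_s(\mathbb Lp)\,ds,\qquad p\in\mathcal P_n.
$$
No equation is imposed on the moments of order above $n$.

**Theorem 3.2 (Moment closure).** *Assume (A1)–(A3) with polynomial drift, and fix $T<\infty$. There are $C,c>0$ with the following property. If a closure of order $n$ satisfies $|\ell_t(p)|\le B\|p\|$ for all $p\in\mathcal P_{n+q}$ and $t\le T$, then*
$$
|\ell_t(f)-P_tf(x)|\le CBe^{-cn}|f|_1,\qquad f\in\mathcal P_n,\quad t\le T.
$$

The hypothesis holds with $B=1$ for every closure rule, linear or not, whose moments remain those of a probability measure on $\mathcal X$.

### 3.2 Splitting scheme

Split the polynomial drift into an affine part and a remainder $\mathbf N$, so that
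$$
\mathbb L=\mathbb L^{[1]}+\mathbf N\cdot\nabla.
$$
We require the Pearson generator $\mathbb L^{[1]}$ to satisfy the maximum principle. By Lemma 5.3, the affine drift $\kappa(b-x)$ qualifies whenever $\kappa>\|\mathbf F\|/r$. The flow of $\mathbf N$ is not required to preserve $\mathcal X$.

For $p\in\mathcal P_n$, solve
$$
\dot y_0=\mathbb L^{[1]}y_0,\qquad \dot y_j=\mathbb L^{[1]}y_j+\mathbf N\cdot\nabla y_{j-1}\quad(1\le j\le m), \tag{4}
$$
with $y_0(0)=p$ and $y_j(0)=0$ for $j\ge1$. Set $D_m(\tau)p=\sum_{j\le m}y_j(\tau)$. Since $y_j\in\mathcal P_{n+qj}$, system (4) is finite and block triangular. It is solved by one matrix exponential, as in Van Loan (1978).

**Theorem 3.3 (Exponentially accurate splitting).** *Assume (A1)–(A3), with a polynomial drift of degree at most $q+1$ and a splitting as above. There is $t_0>0$ such that the following holds for all $h>0$ and all integers $J\ge h/t_0$ and $m\ge1$. With $m_i=2m(q+1)^{i-1}$,*
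$$
\big\|P_hf-D_{m_J}(h/J)\cdots D_{m_1}(h/J)f\big\|\le\big((1+e^{-m})^J-1\big)\|f\|,\qquad f\in\mathcal P_m.
$$

The number $J$ of matrix exponentials does not depend on the accuracy. For a fixed model and step, accuracy $\varepsilon$ requires polynomials of degree $O(\log(1/\varepsilon))$.

### 3.3 Estimator

Let $\phi(x)=(x^\alpha/\alpha!)_{|\alpha|\ge1}\in\ell^2$. Let $\mu(x;\theta)$ and $\Omega(x;\theta)$ be the mean and covariance operator of $\phi(X_h)$ given $X_0=x$, and let $\dot\mu$ be the derivative in $\theta$. The preliminary estimator is
$$
\tilde\theta_N=\operatorname*{arg\,min}_{\theta\in\overline\Theta}R_N(\theta),\qquad R_N(\theta)=\frac1N\sum_{k=1}^N\|\phi(X_{kh})-\mu(X_{(k-1)h};\theta)\|_{\ell^2}^2.
$$
Put $\varepsilon_N=N^{-1/7}$ and $w=(\Omega+\varepsilon_N)^{-1}\dot\mu$. Evaluating $w,\mu,\dot\mu$ at $(X_{(k-1)h};\theta)$, define
$$
G_N(\theta)=\sum_{k=1}^Nw^*\big(\phi(X_{kh})-\mu\big),\qquad H_N(\theta)=\sum_{k=1}^Nw^*\dot\mu .
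$$
The final estimator is
$$
\hat\theta_N=\tilde\theta_N+H_N(\tilde\theta_N)^{-1}G_N(\tilde\theta_N),
$$
with $\hat\theta_N=\tilde\theta_N$ if the correction is undefined.

In the *computable version*, take $m=\lceil4\log N\rceil$ and keep only the coordinates with $|\alpha|\le m/2$. Compute their first and second moments by Theorem 3.3, with one $\kappa$ and one $J$ valid on all of $\overline\Theta$. Replace $\dot\mu$ by difference quotients with increment $N^{-2}$. All matrices then have dimension polynomial in $\log N$.

### 3.4 Asymptotic results

With integrands evaluated at $\theta_0$, let
$$
\Gamma=\int\dot\mu^*\dot\mu\,d\nu_0,\qquad \Upsilon=\int\dot\mu^*\Omega\dot\mu\,d\nu_0.
$$

**Theorem 3.4 (Estimation at a fixed step).** *Assume (A4) and (A5), fix $h$, and let $N\to\infty$. For both the exact and the computable versions,*
$$
\sqrt N(\tilde\theta_N-\theta_0)\xrightarrow{d}\mathcal N(0,\Gamma^{-1}\Upsilon\Gamma^{-1}).
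$$
*If (A6) also holds, then*
$$
\sqrt N(\hat\theta_N-\theta_0)=\frac{\mathcal I^{-1}}{\sqrt N}\sum_{k=1}^N\psi(X_{(k-1)h},X_{kh})+o_{\mathbb P}(1)\xrightarrow{d}\mathcal N(0,\mathcal I^{-1}).
$$

## 4 Application to the Wright–Fisher diffusion

Assumption (A5) is not automatic, because different nonreversible diffusions can share their transition law at one step (Hansen and Scheinkman, 1995). This does not happen for model (2) when mutation rates are positive.

**Theorem 4.1.** *Let $\theta\mapsto\mathbf F(\cdot;\theta)$ be an injective affine parameterization of drifts of the form (2). Suppose that all mutation rates are positive at $\theta_0$. Then, for every $h>0$, the sampled chain has a unique invariant law. When it starts from this law, (A4) and (A5) hold. Assumption (A6) also holds if the mutation rates are known, or if they all exceed $1/2$ at $\theta_0$.*

In particular, $\tilde\theta_N$ is asymptotically normal at rate $\sqrt N$ in the stationary fifteen-parameter model simulated by Pilipović et al. (2026), at their step $h=0.2$ and at every other step. Some of their mutation rates are at most $1/2$, so efficiency at those particular values remains conditional on (A6).

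## 5 Technical details

### 5.1 Polynomial estimates

Under (A1), $\mathcal X$ is the closure of a bounded Lipschitz domain. We use two classical facts.

- On such a set, $f$ is smooth if and only if $E_n(f)$ decays faster than every power of $n$. It is analytic if and only if it lies in some $\mathcal A_\rho$ (Baouendi and Goulaouic, 1971).
- By Jackson's theorem on a surrounding cube, $E_n(f)=O(n^{-9})$ if $f$ is $C^9$.

The next lemma is the key estimate.

**Lemma 5.1.** *For $p\in\mathcal P_n$, $0\le j\le n$ and $i\le d$,*
$$
E_j(\partial_ip)\le\frac8r\,n\,(n-j+1)^2\|p\|.
$$

*Proof.* We may assume $n\ge1$. Let $\ell$ be a functional of norm one on $C(\mathcal X)$ that vanishes on $\mathcal P_{j-1}$. For $y$ in the ball of (A1), put
$$
g(\lambda)=\ell\big(x\mapsto p(y+\lambda(x-y))\big).
$$
By (A1), $|g|\le\|p\|$ on $[0,1]$. The coefficient of $\lambda^k$ in $p(y+\lambda(x-y))$ belongs to $\mathcal P_k$. Hence $g(\lambda)=\lambda^jg_1(\lambda)$ with $\deg g_1\le n-j$.

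On $[1-\frac1{2n},1]$ we have $\lambda^j\ge\frac12$, so $|g_1|\le2\|p\|$ there. Markov's inequality on this interval gives $|g_1'(1)|\le8n(n-j)^2\|p\|$. Therefore
$$
|\ell((x-y)\cdot\nabla p)|=|jg(1)+g_1'(1)|\le8n(n-j+1)^2\|p\|.
$$
Apply this with $y=b\pm re_i$, subtract, and take the supremum over $\ell$. ∎

Every $f\in\mathcal A_\rho$ has an expansion
$$
f=\sum_{n\ge0}f_n,\qquad f_n\in\mathcal P_n,\qquad\|f_n\|\le2E_n(f), \tag{5}
$$
obtained from differences of successive best approximations. By the case $j=0$ of Lemma 5.1, it converges uniformly on $\mathcal X$ with all derivatives.

**Lemma 5.2.** *For $0<\rho\le1$, $\delta>0$ and $p\in\mathcal P_n$, with $C$ depending only on $r$,*
$$
|p|_\rho\le\frac2\rho e^{\rho n}\|p\|,\qquad |pf|_\rho\le\frac4\rho e^{\rho n}\|p\|\,|f|_\rho,\qquad |gf|_\rho\le\frac8\rho|g|_\rho|f|_\rho,\qquad |\partial_if|_\rho\le\frac{C}{\rho^3\delta}|f|_{\rho+\delta}.
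$$

*Proof.* The first bound is a geometric sum. Applying it to the products $pf_k$ from (5) gives the second. Expanding $g$ as in (5) gives the third. For the last, Lemma 5.1 yields
$$
|\partial_if_n|_\rho\le Cne^{\rho n}\|f_n\|\sum_{k\ge0}(k+1)^2e^{-\rho k}\le C\rho^{-3}ne^{\rho n}E_n(f).
$$
Sum over $n$ and use $n\le e^{\delta n}/\delta$. ∎

Suppose the components of a vector field $\mathbf N$ lie in $\mathcal A_\rho$, with $\rho\le1$. Lemma 5.2 then gives a finite $M>0$ such that
$$
|\mathbf N\cdot\nabla f|_{\sigma e^{-\delta}}\le\frac M\delta|f|_\sigma\qquad\text{whenever }\ \rho/e\le\sigma e^{-\delta}<\sigma\le\rho. \tag{6}
$$
Here we used $\sigma-\sigma e^{-\delta}\ge\rho\delta/e$. If $\mathbf N$ is a polynomial of degree at most $2/\rho$, then (6) holds for any
$$
M\ge C\rho^{-5}\|\mathbf N\|, \tag{7}
$$
with $C$ depending only on $r$ and $d$.

### 5.2 Perturbing the drift

In this section, a *solution* for an operator is a càdlàg $\mathcal X$-valued solution of its martingale problem with polynomial test functions. Every $\mathcal X$-valued weak solution of the SDE is one.

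The maximum principle gives a solution for each initial law. If the one-dimensional marginals of all solutions are determined by the initial law, then the solution is unique in law and Markov (Ethier and Kurtz, 1986, Theorems 4.5.4 and 4.4.2). By shifting time, it suffices to determine the marginals on one fixed interval $[0,t_0]$.

**Lemma 5.3.** *Suppose $\mathbb L$ satisfies the maximum principle and $\|\mathbf G-\mathbf F\|\le\varepsilon$, where $\varepsilon>0$. Then the operator with the same noise and drift $\mathbf G+(\varepsilon/r)(b-x)$ also satisfies it.*

*Proof.* The new drift minus $\mathbf F$ equals $(\varepsilon/r)(y(x)-x)$, where $y(x)=b+r(\mathbf G(x)-\mathbf F(x))/\varepsilon$ lies in the ball of (A1). At a maximum point $x$ of $p$, we have $(y(x)-x)\cdot\nabla p(x)\le0$. ∎

Let $0<\rho\le1$ and $\gamma,B\ge1$. We say that an operator has *property $R(\rho,\gamma,B)$* if its martingale problem is well posed, with a Feller semigroup $T_t$ satisfying
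$$
|T_tf|_{\sigma e^{-\gamma t}}\le B|f|_\sigma,\qquad \rho/e\le\sigma\le\rho,\quad0\le t\le1/\gamma.
$$

A Pearson generator that satisfies the maximum principle has property $R(\rho,1,1)$ for every $\rho\le1$. Indeed, it preserves each $\mathcal P_n$, so its moment equations are closed and determine the marginals. Its semigroup contracts $\|\cdot\|$ and preserves $\mathcal P_{n-1}$. Hence $E_n(T_tf)\le E_n(f)$ for all $n$.

We also need Duhamel's formula. Let $T_t$ be the Feller semigroup of a well-posed operator $\mathbb L$, and suppose that $T_sf$, $0\le s\le t$, is bounded in some $\mathcal A_\sigma$. By (5), these functions are $C^2$ limits of polynomials, uniformly in $s$. They are therefore valid test functions, depend continuously on $s$ in $C^2$, and satisfy $\partial_sT_sf=T_s\mathbb Lf=\mathbb LT_sf$. Let $X'$ be any solution for another diffusion operator $\mathbb L'$ with continuous coefficients. Differentiating $s\mapsto\mathbb E\,T_{t-s}f(X'_s)$ gives
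$$
\mathbb Ef(X'_t)=\mathbb E\,T_tf(X'_0)+\int_0^t\mathbb E\big[(\mathbb L'-\mathbb L)T_{t-s}f(X'_s)\big]\,ds. \tag{8}
$$

**Proposition 5.4.** *Let $\mathbb L$ have property $R(\rho,\gamma,B)$ with semigroup $T_t$. Let $\mathbb L'=\mathbb L+\mathbf N\cdot\nabla$ satisfy the maximum principle, and let (6) hold. Put $\gamma'=\gamma+e^2BM$. Then $\mathbb L'$ is well posed, with a Feller semigroup $T'_t$, and the following hold for $0\le t\le1/\gamma'$.*

(a) *For $f\in\mathcal A_\rho$, we have $T'_tf=\sum_{j\ge0}U_j(t)f$, where $U_0(t)=T_t$,*
$$
U_j(t)=\int_{s_0+\dots+s_j=t}T_{s_0}(\mathbf N\cdot\nabla)T_{s_1}\cdots(\mathbf N\cdot\nabla)T_{s_j}\,ds_1\cdots ds_j,
$$
*and $|U_j(t)f|_{\rho e^{-\gamma't}}\le Be^{-j}|f|_\rho$.*

(b) *For $0<\sigma\le\rho/2$, with an absolute constant $C_0$,*
$$
|T'_tf|_{\sigma e^{-\gamma't}}\le C_0\,\sigma^{-1}(B/\rho)^{1/2}|f|_\sigma.
$$

*Proof.* (a) Let $t>0$ and $\delta=e^2BMt$. In the integrand of $U_j$, start from the index $\rho$. Each $T_{s_i}$ multiplies the index by $e^{-\gamma s_i}$, and we let each factor $\mathbf N\cdot\nabla$ multiply it by $e^{-\delta/j}$. The final index is $\rho e^{-\gamma't}\ge\rho/e$, so all the assumed bounds apply. The simplex has volume $t^j/j!$, and thus
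$$
|U_j(t)f|_{\rho e^{-\gamma't}}\le B^{j+1}\Big(\frac{Mj}{\delta}\Big)^j\frac{t^j}{j!}|f|_\rho\le Be^{-j}|f|_\rho .
$$

Let $X'$ be any solution for $\mathbb L'$. Applying (8) $j$ times expresses $\mathbb Ef(X_t')$ as $\sum_{i<j}\mathbb E\,U_i(t)f(X'_0)$ plus a remainder. The remainder is the integral defining $U_j(t)f$, with the outer factor $T_{s_0}$ replaced by expectation at $X'_{s_0}$. The same estimate bounds it by $e^{-j}|f|_\rho$.

Letting $j\to\infty$ determines the marginals of $X'$ on $[0,1/\gamma']$. This proves well-posedness and the series formula. The series is continuous in the starting point for polynomial $f$, which gives the Feller property.

(b) Put $\lambda=e^{-\gamma't}\in[1/e,1]$, and let $p\in\mathcal P_n$ with $\|p\|=1$. The operator $T'_t$ contracts $\|\cdot\|$. Together with (a) and Lemma 5.2, this gives
$$
E_j(T'_tp)\le\min\{1,Ze^{-\lambda\rho j}\},\qquad Z=4B\rho^{-1}e^{\rho n}.
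$$
Define $j_0$ by $e^{\lambda\rho j_0}=Z$. Since $\rho-\sigma\ge\sigma$,
$$
|T'_tp|_{\lambda\sigma}\le e^{\lambda\sigma j_0}\sum_{j\ge0}e^{-\lambda\sigma|j-j_0|}\le\frac C\sigma Z^{\sigma/\rho}\le\frac{2C}\sigma\Big(\frac B\rho\Big)^{1/2}e^{\sigma n}.
$$
Apply this to each term of (5) and sum. ∎

Part (b) is used in two ways. It holds for arbitrarily small indices, so it can be iterated in time. Its square root on $B$ also allows it to be iterated over infinitely many perturbations.

### 5.3 Proof of Theorem 3.1

*Part 3.* Lemma 5.3 with $\mathbf G=0$ gives a Pearson generator with drift $\kappa(b-x)$ that satisfies the maximum principle. The remainder $\mathbf N=\mathbf F-\kappa(b-x)$ has components in some $\mathcal A_\rho$ with $\rho\le1$. Proposition 5.4 gives well-posedness, and part (b) gives (3) on $[0,1/\gamma]$, with $\rho_0=\rho/2$ and $\gamma=1+e^2M$. The semigroup property extends (3) to $[0,T]$.

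*Part 1.* Choose polynomial fields $\mathbf G_j$ of degree at most $2^j$ and numbers $\varepsilon_j>0$ such that
$$
\|\mathbf F-\mathbf G_j\|\le\varepsilon_j\le C2^{-9j},\qquad j\ge0.
$$
Let $\mathbb L_j$ have drift $\mathbf F_j=\mathbf G_j+(\varepsilon_j/r)(b-x)$. By Lemma 5.3, each $\mathbb L_j$ satisfies the maximum principle. Moreover, $\mathbb L_0$ is a Pearson generator.

Put $\beta=\max\{1,(2eC_0)^2\}$. We claim that $\mathbb L_j$ has property $R(2^{-j},\gamma_j,\beta8^j)$ for a bounded sequence $\gamma_j$. This holds for $j=0$ with $\gamma_0=1$.

Assume that it holds for $j$. The field $\mathbf F_{j+1}-\mathbf F_j$ has degree at most $2^{j+1}$ and norm at most $C2^{-9j}$. By (7), Proposition 5.4 applies with $M=C2^{-4j}$. It gives
$$
\gamma_{j+1}\le\gamma_j+C\beta2^{-j}.
$$
For $\sigma\in[2^{-j-1}/e,\,2^{-j-1}]$, the constant in part (b) is at most
$$
2eC_02^j(\beta16^j)^{1/2}\le\beta8^{j}.
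$$
This proves the claim. Let $\gamma=\sup_j\gamma_j<\infty$.

Let $P^{(j)}_t$ be the semigroup of $\mathbb L_j$. For $p\in\mathcal P_{2^j}$ and $t\le1/\gamma$, the claim and Lemma 5.2 give
$$
|P^{(j)}_tp|_{2^{-j}/e}\le C2^{4j}\|p\|,\qquad\|\nabla P^{(j)}_tp\|\le C2^{8j}\|p\|. \tag{9}
$$
By (8), every solution $X$ for $\mathbb L$ therefore satisfies
$$
|\mathbb Ep(X_t)-\mathbb EP_t^{(j)}p(X_0)|\le C2^{8j}\varepsilon_j\|p\|. \tag{10}
$$
For fixed $p$, the right side tends to zero. Hence the marginals on $[0,1/\gamma]$ are determined, which proves uniqueness. The convergence is uniform in the starting point, which proves the Feller property.

*Part 2.* Now $\varepsilon_j$ can be chosen to decay faster than every power of $2^{-j}$. Let $f$ be smooth, and let $p$ be its best approximation in $\mathcal P_{2^j}$. For $t\le1/\gamma$, (9) and (10) give
$$
E_n(P_tf)\le\|f-p\|+C\big(2^{8j}\varepsilon_j+2^{4j}e^{-n2^{-j}/e}\big)\|f\|.
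$$
With $2^j$ of order $\sqrt n$, this decays faster than every power of $n$. Thus $P_tf$ is smooth, and the semigroup property covers all $t$. ∎

### 5.4 Proof of Theorem 3.2

By Auerbach's lemma, there is a projection $\Pi_n:C(\mathcal X)\to\mathcal P_n$ of norm at most $\dim\mathcal P_n\le(n+1)^d$. For $g\in\mathcal A_\sigma$, expansion (5) gives $g-\Pi_ng=\sum_{j>n}(g_j-\Pi_ng_j)$. By Lemma 5.1,
$$
\|g-\Pi_ng\|_{C^2}\le C\sum_{j>n}j^{d+6}E_j(g)\le C_\sigma e^{-\sigma n/2}|g|_\sigma.
$$
By (3) and Lemma 5.2, the functions $u_s=P_sf$ and $\partial_su_s=\mathbb Lu_s$ are bounded by $C|f|_1$ in some $\mathcal A_\sigma$ for $s\le T$. Hence $v_s=\Pi_nu_s$ satisfies $v_0=f$ and
$$
\|v_s-u_s\|+\|\mathbb Lv_s-\dot v_s\|\le Ce^{-cn}|f|_1.
$$
The closure equations give
$$
\ell_t(f)-v_t(x)=\int_0^t\ell_s(\mathbb Lv_{t-s}-\dot v_{t-s})\,ds.
$$
The argument of $\ell_s$ belongs to $\mathcal P_{n+q}$, and $B\ge\ell_0(1)=1$. The result follows. ∎

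### 5.5 Proof of Theorem 3.3

Apply Proposition 5.4 to $\mathbb L^{[1]}$ with $\rho=\gamma=B=1$, and set $t_0=1/(1+e^2M)$. The solution of (4) is $y_j(\tau)=U_j(\tau)p$. For $\tau\le t_0$ and $p\in\mathcal P_n$,
$$
\|P_\tau p-D_m(\tau)p\|\le\frac{e^{-m}}{e-1}|p|_1\le\frac{e^{n+1-m}}{(e-1)^2}\|p\|\le e^{n-m}\|p\|.
$$
Take $\tau=h/J$, $g_0=f$ and $g_i=D_{m_i}(\tau)g_{i-1}$. Since $\deg g_i\le\deg g_{i-1}+qm_i$, induction gives $\deg g_{i-1}\le m_i-m$. Consequently,
$$
\|g_i-P_\tau g_{i-1}\|\le e^{-m}\|g_{i-1}\|,\qquad\|g_i\|\le(1+e^{-m})^i\|f\|.
$$
Summing these errors and using that $P_\tau$ is a contraction proves the bound. ∎

## 6 Conclusion

On compact convex state spaces, much of the tractability of Pearson diffusions survives a nonlinear drift. A $C^9$ drift preserves uniqueness in law. For polynomial drift, moments are computable with exponential accuracy, and under (A4)–(A6) efficient estimation does not require a small sampling step.

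The results do not cover unbounded state spaces, so they do not apply to the Student Kramers oscillator. We make no claim that nine derivatives are necessary. The degrees in Theorem 3.3 grow exponentially with the horizon, the matrix sizes grow quickly with $d$, and we have not studied numerical performance.

## Supplementary Material: Proofs

### S1 Dependence on the parameter

Under (A4), the constants $\kappa$ and $M$ can be chosen independently of $\theta$. Thus (3) and Theorem 3.3 hold uniformly on $\overline\Theta$.

**Lemma S1.** *Assume (A4). For $f\in\mathcal A_\sigma$, the map $\theta\mapsto P^\theta_hf\in C(\mathcal X)$ is smooth. Its derivatives of order $j$ are bounded by $C_{j,\sigma}|f|_\sigma$, and*
$$
\partial_\theta P^\theta_hf=\int_0^hP^\theta_{h-s}(\partial_\theta\mathbb L_\theta)P^\theta_sf\,ds. \tag{S1}
$$

*Proof.* Call a family of operators *tame* if, for every $\sigma>0$, it is uniformly bounded from $\mathcal A_\sigma$ to some $\mathcal A_{\sigma'}$. Products and time integrals of tame families are tame. By (3) and Lemma 5.2, the operators $P_t^\theta$, $t\le h$, are tame, and so are the $\theta$-derivatives of $\mathbb L_\theta$ of each order.

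Formula (8) reads
$$
P_t^{\theta'}-P_t^\theta=\int_0^tP^{\theta'}_{t-s}(\mathbb L_{\theta'}-\mathbb L_\theta)P_s^\theta\,ds.
$$
Hence $(P_t^{\theta'}-P_t^\theta)/|\theta'-\theta|$ is tame. Substituting this back into the integral gives (S1) for every $t\le h$, with a Taylor remainder equal to $|\theta'-\theta|^2$ times a tame family. The product rule and induction give the higher derivatives. ∎

Since $|x^\alpha|_1\le C^{|\alpha|+1}$, the factorial weights in $\phi$ make $\mu$ and $\Omega$ smooth in $\theta$, in the $\ell^2$ and Hilbert–Schmidt norms respectively. Their derivatives are bounded uniformly in $(x,\theta)$.

In the computable version, Theorem 3.3 and the factorial tail give uniform errors $O(N^{-4})$ in $\phi$, $\mu$ and $\Omega$. The error in $\dot\mu$ is $O(N^{-2})$ near $\theta_0$. Therefore $R_N$ changes by $o(1/N)$, while $G_N$ and $H_N$ change by $O(N^{-1}\varepsilon_N^{-2})=o(1)$ near $\theta_0$. The proof below tolerates these errors.

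### S2 Proof of Theorem 3.4

Put $\xi_k=\phi(X_{kh})-\mu(X_{(k-1)h};\theta_0)$. These are bounded, stationary, ergodic martingale differences.

*The preliminary estimator.* By the ergodic theorem and equicontinuity,
$$
R_N(\theta)-R_N(\theta_0)\to\int\|\mu(x;\theta)-\mu(x;\theta_0)\|_{\ell^2}^2\,d\nu_0(x)
$$
uniformly in $\theta$. By (A5), the limit vanishes only at $\theta_0$, and $\Gamma$ is positive definite. Hence $\tilde\theta_N$ is consistent.

Let $Z_N=N^{-1/2}\sum_k\dot\mu(X_{(k-1)h};\theta_0)^*\xi_k$. The third derivatives of $R_N$ are bounded. So, uniformly on shrinking neighbourhoods of $v=0$,
$$
R_N(\theta_0+v)-R_N(\theta_0)=-2N^{-1/2}Z_N^\top v+v^\top(\Gamma+o_{\mathbb P}(1))v.
$$
Any consistent estimator that minimizes $R_N$ up to $o(1/N)$ thus satisfies $\sqrt N(\tilde\theta_N-\theta_0)=\Gamma^{-1}Z_N+o_{\mathbb P}(1)$. The martingale central limit theorem gives $Z_N\xrightarrow{d}\mathcal N(0,\Upsilon)$.

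*Recovery of the score.* Assume (A6). Taking $p=1$ shows that $\psi$ is conditionally centred, and (A5) shows that $\mathcal I$ is positive definite.

For fixed $x$, define $A:\ell^2\to L^2(P_h^{\theta_0}(x,\cdot))$ by $Av=\langle v,\phi-\mu\rangle$. Then $\Omega=A^*A$, and (A6) gives $\dot\mu=A^*\psi(x,\cdot)$ for $\nu_0$-a.e. $x$. The summand of $G_N(\theta_0)$ is therefore
$$
\psi_N(x,\cdot):=Aw=AA^*(AA^*+\varepsilon_N)^{-1}\psi(x,\cdot).
$$
The range of $A$ contains every centred polynomial. Since $\mathcal X$ is compact, it is dense among centred square-integrable functions. The spectral theorem and dominated convergence now give $\psi_N\to\psi$ in $L^2$ of the law of $(X_0,X_h)$.

By orthogonality of martingale differences,
$$
N^{-1/2}G_N(\theta_0)=N^{-1/2}\sum_k\psi(X_{(k-1)h},X_{kh})+o_{\mathbb P}(1).
$$
Moreover, $w^*\dot\mu=\mathbb E[\psi_N\psi^\top\mid X_0]$ converges in $L^1$ to $\mathbb E[\psi\psi^\top\mid X_0]$. Stationarity and the ergodic theorem give $H_N(\theta_0)/N\xrightarrow{\mathbb P}\mathcal I$.

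*The correction step.* The $j$-th derivative of $w$ in $\theta$ is $O(\varepsilon_N^{-j-1})$. At $\theta_0$, the martingale $\sum_k(\partial_\theta w)^*\xi_k$ is therefore $O_{\mathbb P}(\sqrt N\varepsilon_N^{-2})$. Since $\tilde\theta_N-\theta_0=O_{\mathbb P}(N^{-1/2})$, Taylor's formula gives
$$
G_N(\tilde\theta_N)=G_N(\theta_0)-H_N(\theta_0)(\tilde\theta_N-\theta_0)+O_{\mathbb P}(\varepsilon_N^{-3}),
$$
$$
H_N(\tilde\theta_N)=H_N(\theta_0)+O_{\mathbb P}(\sqrt N\varepsilon_N^{-2}).
$$
The remainders are $o_{\mathbb P}(\sqrt N)$ and $o_{\mathbb P}(N)$, respectively. Substitution in the definition of $\hat\theta_N$ gives the stated expansion, and the martingale central limit theorem completes the proof. ∎

### S3 Proof of Theorem 4.1

We suppress $\theta_0$ from the notation.

*Step 1: full support.* Let $Y$ be one allele frequency. Since $d\langle Y\rangle=Y(1-Y)\,dt$, the occupation formula shows that its local time at zero vanishes. Tanaka's formula then shows that the integral of its drift over $\{Y=0\}$ is zero. That drift is strictly positive on $\{Y=0\}$, so the process spends zero time on the boundary. The noise is elliptic in the interior. By the support theorem, $P_h(x,\cdot)$ has support $\mathcal X$ for every $x$.

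*Step 2: a complete system of root vectors.* The operator $\mathbb S=\frac12\operatorname{div}(\Sigma\Sigma^\top\nabla)$ is symmetric on polynomials in $L^2(\mathcal X,dx)$ and preserves each $\mathcal P_n$. On $\mathcal H_n=\mathcal P_n\ominus\mathcal P_{n-1}$, its action on leading terms gives the eigenvalues
$$
-\tfrac12\sum_ln_l(n_l+M_l-1)\le-\frac{n^2}{2L},\qquad\sum_ln_l=n.
$$
Let $\mathcal H$ be the complex Hilbert space of sums $f=\sum f_n$, $f_n\in\mathcal H_n$, with norm $\|f\|_{\mathcal H}^2=\sum e^{2n}\|f_n\|_{L^2}^2$. Then $\mathbb S$ is self-adjoint on $\mathcal H$, and $(1-\mathbb S)^{-1}$ belongs to a Schatten class. Lemma 5.1 and (A1) give $\|p\|\le C(n+1)^C\|p\|_{L^2}$ on $\mathcal P_n$, so $\mathcal H$ embeds continuously in $\mathcal A_{1/2}$.

The proof of Lemma 5.1 also works in $L^2$, with an extra factor $2^{d/2}$, because it only needs dilations with $\lambda\ge1/2$. Let $K=\mathbf K\cdot\nabla$ for a polynomial field $\mathbf K$ of degree at most $q+1$. For $p\in\mathcal H_n$, the $\mathcal H_j$ component of $Kp$ vanishes if $j>n+q$. Otherwise its norm is at most $Cn(n-j+q+2)^2\|p\|_{L^2}$. Young's convolution inequality gives
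$$
\|Kf\|_{\mathcal H}\le C\|(-\mathbb S)^{1/2}f\|_{\mathcal H}. \tag{S2}
$$

This applies to $\mathbb L-\mathbb S$. Hence $\mathbb L$ generates an analytic semigroup on $\mathcal H$ and has compact resolvent. The semigroup solves the backward equation, so it equals $P_t$. In particular, $P_h$ is compact on $\mathcal H$.

Keldysh's theorem states that a relatively compact perturbation of a self-adjoint operator with Schatten-class resolvent has a complete system of root vectors, that is, generalized eigenvectors (Gohberg and Krein, 1969, Chapter V, §10). Applied to $\mathbb L$, it shows that the root spaces of $P_h$ for nonzero eigenvalues span a dense subspace of $\mathcal H$. These spaces are finite-dimensional and lie in the domain of $\mathbb S$.

*Step 3: the invariant law.* Since $P_h$ contracts the supremum norm, it has no nontrivial Jordan block at $1$. Its fixed functions are constant, by Step 1 applied at a maximum point.

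An invariant law exists by compactness. It annihilates the root spaces for all other eigenvalues, so Step 2 determines it uniquely. Thus the stationary chain is ergodic and (A4) holds. The law $\nu_0$ has full support and, by uniqueness, is invariant for every $P_t$.

*Step 4: no drift field commutes with $P_h$.* Suppose that $KP_h=P_hK$ on $\mathcal H$, with $\mathbf K$ real. We show that $\mathbf K=0$.

By (S2), $K$ preserves each root space, and $K1=0$. Steps 2 and 3 then give $\int Kf\,d\nu_0=0$ for all $f\in\mathcal H$. By polynomial approximation, this holds for all $C^1$ functions.

Cut off $\mathbf K$ away from $\mathcal X$, and let $\Phi_s$, $s\in\mathbb R$, be its flow. For every $C^1$ function $f$,
$$
\frac d{ds}\int f\circ\Phi_s\,d\nu_0=\int K(f\circ\Phi_s)\,d\nu_0=0.
$$
The flow therefore preserves $\nu_0$, and hence its support $\mathcal X$. On a root space, $e^{sK}g=g\circ\Phi_s$ is a group of isometries for the supremum norm. So $K$ is diagonalizable there, with purely imaginary eigenvalues.

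Because the flow preserves $\mathcal X$ in both time directions, $\mathbf K$ is tangent to every facet. Near the vertex $0$, the set $\mathcal X$ is an orthant, so
$$
K^{(i)}(x)=x^{(i)}\big(k_i+O(|x|)\big),\qquad k_i\in\mathbb R.
$$
Let $Kg=\lambda g$ for some $g\ne0$ in a root space. Since $g$ is analytic, its Taylor series at $0$ is nonzero. Comparing the coefficients of a monomial $x^\alpha$ of lowest degree gives $\lambda=\sum_i\alpha_ik_i$, which is real. Thus $\lambda=0$.

Hence $K$ vanishes on all root spaces, and by density on $\mathcal H$. Applying it to the coordinate functions gives $\mathbf K=0$.

*Step 5: assumption (A5).* By continuity and full support, the equalities in (A5) hold on all of $\mathcal X$.

If $P_h^\theta=P_h$, then both $\mathbb L_\theta$ and $\mathbb L$ commute with $P_h$ on analytic functions, by Theorem 3.1. Step 4 applies to their difference, so $\theta=\theta_0$.

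Next, suppose that $v\cdot\nabla_\theta P_h$ vanishes on polynomials, and put $K=v\cdot\nabla_\theta\mathbb L_\theta$. By Lemma S1, the operator $D=\int_0^hP_{h-s}KP_s\,ds$ vanishes on all analytic functions. For such $f$ and $0<t<h$,
$$
0=P_tDf-DP_tf=\Big(\int_0^t-\int_h^{h+t}\Big)P_{h+t-s}KP_sf\,ds.
$$
Dividing by $t$ and letting $t\downarrow0$ gives $P_hKf=KP_hf$. Step 4 gives $K=0$, so $v=0$.

*Step 6: assumption (A6).* For one coordinate of $\theta$, put $\zeta=(\Sigma\Sigma^\top)^{-1}\partial_\theta\mathbf F$ in the interior. Then
$$
|\Sigma^\top\zeta|^2=\sum_{l,i}\frac{(\partial_\theta F^{(li)})^2}{x^{(li)}},
$$
where the sum runs over all alleles. If this function is $\nu_0$-integrable, then $\Xi=\int_0^h\zeta^\top\Sigma(X_s)\,dW_s$ is square integrable. By (S1), Itô's formula for $P_{h-s}p(X_s)$ and the Itô isometry,
$$
\partial_\theta P_hp(X_0)=\mathbb E[p(X_h)\,\Xi\mid X_0].
$$
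So (A6) holds with $\psi=\mathbb E[\Xi\mid X_0,X_h]$.

If the mutation rates are known, then $\partial_\theta F^{(li)}$ is divisible by $x^{(li)}$, and the sum is bounded.

Otherwise, suppose that all rates exceed $1/2$. Let $y$ be an allele frequency with drift $F^y$. Stationarity gives, for $\varepsilon>0$,
$$
0=\int\mathbb L\log(y+\varepsilon)\,d\nu_0\ge\int\frac{F^y-1/2}{y+\varepsilon}\,d\nu_0.
$$
The numerator is bounded below by a positive constant near $\{y=0\}$, and the integrand is bounded elsewhere, uniformly in $\varepsilon$. Letting $\varepsilon\downarrow0$ gives $\int y^{-1}d\nu_0<\infty$, which is the required integrability. ∎
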